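# Covert Bits Through Queues With a Short Key: A Cubic Law Against a Faster Warden

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study covert communication through the timings of Poisson traffic of rate $\lambda$, when the receiver and the warden observe exponential queues with service rates $\mu_1$ and $\mu_2$, and $\lambda<\mu_1<\mu_2$. The scheme of Mukherjee and Ulukus needs a secret key of rate $\lambda\log(\mu_2/\mu_1)$, however small the covert rate is. We show that the least key rate for covert rate $R$ is $\Theta(R^3)$, with constants depending on $\lambda,\mu_1,\mu_2$. We also show that $\lambda\log(\mu_2/\mu_1)$ is optimal at capacity and at no smaller rate. Without a key, the message lengths that $n$ packets can carry with vanishing error and vanishing detectability are exactly those of order $o(n^{2/3})$. At small rates, the cubic key rate suffices against every warden, for any stable receiver queue whose service time has a finite fourth moment.

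## I. Introduction

We study the covert timing channel of Mukherjee and Ulukus [1]. Alice releases packets into two single-server queues, one leading to Bob and the other to a warden, Willie. She chooses the release times to convey a message to Bob, with whom she shares a secret key. Willie must be unable to tell his departures from those of ordinary Poisson traffic of rate $\lambda$.

For exponential servers of rates $\mu_1$ at Bob and $\mu_2$ at Willie, the main theorem of [1] states that every covert rate below
$$C=\lambda\log\frac{\mu_1}{\lambda}$$
is achievable if the key rate exceeds $\max\{0,\lambda\log(\mu_2/\mu_1)\}$. Since $C$ is the capacity of Bob's queue at output rate $\lambda$ [2], this settles the case $\mu_2\le\mu_1$. For a faster warden it leaves a gap. The key rate in [1] stays fixed as the message rate falls, it diverges as $\mu_2\to\infty$, and no lower bound on it is given.

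We close this gap to within constant factors at every rate, and exactly at capacity. The least key rate is of order $R^3$, so at low rates each key bit supports on the order of $1/R^2$ message bits. For a key with $L$ values, $\log L=o(n)$, and small fixed error and covertness levels, the largest message carried by $n$ packets has length of order $(n^2\log 2L)^{1/3}$. This includes the keyless case $L=1$.

The exponent has a simple explanation. A stable queue typically delays a packet by a bounded amount, whereas the duration of $\ell$ consecutive packets fluctuates by about $\sqrt\ell$. A suitable average over such a block reaches Bob with a noise-to-signal ratio of order $1/\ell^2$. The block can then carry a constant number of bits at a cost of order $1/\ell^2$ key bits. In total, $n/\ell$ message bits cost $n/\ell^3$ key bits. Our converse shows that no code does better in order.

*Related Work:* The timing capacity of a queue is due to Anantharam and Verdú [2]. Soltani et al. [3], [4] obtain covert timing schemes and flow fingerprints for Poisson traffic using a secret codebook. Achievable secrecy rates for parallel queues appear in [5], and timing stegocodes in [6]. Recent papers treat covert job insertion [7] and hard packet budgets [8]. The covertness constraint here is stealth in the sense of [9], and key lengths for memoryless covert channels are studied in [10]. We know of no earlier improvement of the key rate in [1], and of no earlier lower bound on it.

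Our viewpoint is that of common randomness generation [11]–[14], applied to the input and output of a queue. Our block statistic resembles the centroid differences used in flow watermarking [15]. We quantize it by ball carving [16], in the spirit of noise-resistant rounding [17] and Poisson matching [18], and then apply random binning [19]. The converse uses a Shearer-type entropy inequality, the principle that many disjoint stable sets require many large eigenvalues (see [20]), and a count of partitions into squares [21].

## II. System Model

Logarithms are natural, $[m]=\{1,\dots,m\}$, $h_2$ is the binary entropy, and $d(P,Q)=\sup_{\mathcal S}|P(\mathcal S)-Q(\mathcal S)|$.

Alice chooses non-negative inter-arrival times $\mathbf A=(A_1,\dots,A_n)$, so packet $i$ arrives at $x_i=A_1+\dots+A_i$. Both queues start empty. The departure times at Bob and Willie are
$$y_i=\max(x_i,y_{i-1})+S_i,\qquad z_i=\max(x_i,z_{i-1})+T_i,$$
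with $y_0=z_0=0$. Bob observes $\mathbf D=(y_i-y_{i-1})_{i\le n}$ and Willie observes $\mathbf E=(z_i-z_{i-1})_{i\le n}$. The service times are independent of each other and of Alice's variables. Except in Theorem 3, $S_i$ and $T_i$ are exponential with rates $\mu_1$ and $\mu_2$. The value $\mu_2=\infty$ means $\mathbf E=\mathbf A$.

As in [1], the innocent law of $\mathbf E$ is the law $Q^n$ of $n$ i.i.d. exponentials of rate $\lambda$. It arises from the following input. For $0\le\rho<1$, let $\mathbb P(J=j)=(1-\rho)\rho^j$ for $j\ge0$. Independently, let $A'_i$ be i.i.d. exponential of rate $\lambda$, and put $A_i=A_i'\mathbf 1\{i>J\}$. We call the resulting law $P_\rho$. It is Poisson traffic preceded by an equilibrium backlog. Write $\rho_j=\lambda/\mu_j$. By Burke's theorem [22], the input $P_{\rho_2}$ gives $\mathbf E\sim Q^n$.

**Definition 1.** An $(n,M,L,\epsilon,\delta)$ code has a message $W$ and a key $K$, independent and uniform on $[M]$ and $[L]$. It consists of a possibly stochastic encoder $(W,K)\mapsto\mathbf A$ and a decoder $(\mathbf D,K)\mapsto\hat W$ such that
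$$\mathbb P(\hat W\ne W)\le\epsilon,\qquad d(P_{\mathbf E},Q^n)\le\delta .$$

A pair $(R,R_K)$ is *achievable* if some sequence of codes has $\epsilon_n,\delta_n\to0$, $\ \limsup\mathbb E y_n/n\le1/\lambda$, and
$$\liminf\frac\lambda n\log M_n\ge R,\qquad \limsup\frac\lambda n\log L_n\le R_K .$$
Both rates are thus per second, as in the theorems of [1]. The achievable set is closed, by a diagonal argument. Let $R_K^*(R)$ be the least $R_K$ for which $(R,R_K)$ is achievable. Let $M^*(n,L,\epsilon,\delta)$ be the largest $M$ for which an $(n,M,L,\epsilon,\delta)$ code exists. Finally, put
$$p=\frac{\mu_1}{\mu_2},\qquad \theta=\frac{1-p}{e}.$$

## III. Main Results

**Theorem 1.** *Let both servers be exponential, with $\lambda<\mu_1<\mu_2<\infty$. No rate above $C$ is achievable. There is a constant $c=c(\lambda,\mu_1,\mu_2)$ such that, for $0\le R\le C$,*
$$\Big(1-\frac{\mu_1}{\mu_2}\Big)\frac{R^3}{30000\,\mu_1^2}\;\le\;R_K^*(R)\;\le\;\min\Big\{cR^3,\ \frac RC\,\lambda\log\frac{\mu_2}{\mu_1}\Big\}.$$
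*Moreover, $R_K^*(C)=\lambda\log(\mu_2/\mu_1)$.*

The rectangle of [1] is therefore tight at its corner and can be enlarged at every smaller rate. Time sharing gives the linear bound, but it is wasteful by an unbounded factor as $R\to0$. We have not optimized the constants.

Theorem 1 also shows that every positive covert rate needs a positive key rate. The next theorem describes what shorter keys can do.

**Theorem 2.** *Let both servers be exponential, with $\lambda<\mu_1<\mu_2\le\infty$.*

*(a) Fix $\epsilon>0$ and $\delta\ge0$ with $\epsilon+\delta<\theta/10$. If $\log L_n=o(n)$, then*
$$\log M^*(n,L_n,\epsilon,\delta)=\Theta\big((n^2\log 2L_n)^{1/3}\big).$$

*(b) A sequence of $(n,M_n,1,\epsilon_n,\delta_n)$ codes with $\epsilon_n,\delta_n\to0$ exists if and only if $\log M_n=o(n^{2/3})$.*

Thus Alice can beat the square-root law without a key, even when Willie sees her release times exactly. The scheme behind these results does not need exponential servers.

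**Theorem 3.** *Let Bob's service times be i.i.d. with mean $1/\mu_1<1/\lambda$ and finite fourth moment. Let the innocent arrivals have law $P_\rho$, for example plain Poisson traffic $P_0$, and let Willie observe them through any channel.*

*(a) There are $R_0,c_0>0$, depending only on $\lambda$ and Bob's service law, such that $(R,c_0R^3)$ is achievable for all $R\le R_0$.*

*(b) For fixed $\epsilon>0$ and $\log L_n=o(n)$, there are codes with error probability at most $\epsilon$ and $\log M_n=\Omega\big((n^2\log2L_n)^{1/3}\big)$.*

*In both parts, the arrivals have exactly the innocent law.*

In particular, for $R\le R_0$ the constant $c$ in Theorem 1 can be taken independent of $\mu_2$.

The last inequality of [1, Theorem 2], which concerns general servers, is printed with $R+R_K$ on its left side. Eliminating the dummy rate in its proof gives $R_K$ there. The printed form would allow positive keyless rates against some faster exponential wardens, which Theorem 1 rules out.

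## IV. Proofs of Theorems 1, 2 and 3

We first prove one achievability bound and one converse bound, and then derive the theorems.

### A. An Achievable Scheme

Here Bob's service law is as in Theorem 3, and $\mathbf A\sim P_\rho$. Extend $(A_i',S_i)$ to a two-sided i.i.d. sequence. Let $\tau_i$ be the stationary waiting times, which satisfy $\tau_{i+1}=(\tau_i+S_i-A'_{i+1})^+$, and put $\sigma_i=\tau_i+S_i$.

The actual waiting times $y_i-x_i-S_i$ obey the same recursion after the initial backlog, and exceed $\tau_i$ by at most $S_1+\dots+S_J$. The drift is negative, so the two sequences coincide after an almost surely finite index. This has two consequences. First,
$$\mathbb E\,|y_n/n-1/\lambda|\to0. \tag{1}$$
Second, outside an event of probability $\gamma_n\to0$, we have $J\le n/2$ and $y_i-x_i=\sigma_i$ for all $i\ge n/2$.

The following fact is classical [23], [24]. We include a short proof.

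**Lemma 1.** $\operatorname{Var}(\sigma_1+\dots+\sigma_\ell)=O(\ell)$.

*Proof.* Since $\mathbb ES_1^4<\infty$, we have $\mathbb E\tau_0^3<\infty$ [25]. Let $g(u)=u^2+2u/\lambda$. Integration gives $\mathbb E\,g((u-A_1')^+)=u^2$ for $u\ge0$. Hence, with $a=2/\lambda-2/\mu_1>0$,
$$\mathbb E[g(\tau_{i+1})\mid\tau_0,\dots,\tau_i]=g(\tau_i)-a\tau_i+\mathbb ES_1^2 .$$
Taking covariances with $\tau_0$ and summing,
$$a\sum_{i=0}^{k-1}\operatorname{Cov}(\tau_0,\tau_i)=\operatorname{Cov}(\tau_0,g(\tau_0))-\operatorname{Cov}(\tau_0,g(\tau_k)).$$
By Hölder's inequality, the right side is bounded uniformly in $k$. So $\operatorname{Var}(\tau_1+\dots+\tau_\ell)=O(\ell)$. The service times also have a sum of variance $O(\ell)$. ∎

Take positive integers $m,\ell$ with $4m\ell\le n$. For $j\in[m]$, let $b_j=\lceil n/2\rceil+2\ell(j-1)$ and
$$\Phi_j(\mathbf A)=\frac{15\lambda}{\ell^{3/2}}\sum_{i=1}^{\ell}\big(x_{b_j+\ell+i}-x_{b_j+i}\big).$$
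The sum is a combination of $A_{b_j+2},\dots,A_{b_j+2\ell}$ with weights $1,2,\dots,\ell,\dots,2,1$. The squared weights add up to at least $2\ell^3/3$.

Put $X=\Phi(\mathbf A')$ and $Y=\Phi(\mathbf D)$, both in $\mathbb R^m$. The coordinates of $X$ are independent and log-concave, with variance at least $150$. A log-concave density on the line is at most the reciprocal of its standard deviation [26, Lemma 5.5]. So $X$ has density at most $12^{-m}$. A ball of radius $\sqrt m$ has volume at most $(2\pi e)^{m/2}$, and therefore
$$\mathbb P(\|X-u\|\le\sqrt m)\le e^{-m}\quad\text{for all }u\in\mathbb R^m. \tag{2}$$

Outside the event of probability $\gamma_n$, we have $Y-X=\Delta$, where
$$\Delta_j=\frac{15\lambda}{\ell^{3/2}}\sum_{i=1}^{\ell}\big(\sigma_{b_j+\ell+i}-\sigma_{b_j+i}\big),\qquad \mathbb E\Delta_j^2\le\frac{\Gamma}{\ell^2}. \tag{3}$$
The bound follows from Lemma 1, with $\Gamma>0$ depending only on $\lambda$ and the service law.

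**Proposition 1.** *For all $M,L\ge1$ and $0<v\le s$, there is a code whose input has law exactly $P_\rho$ and whose error probability is at most*
$$\gamma_n+\mathbb P(\|\Delta\|^2>v)+\frac{8v}{s^2}+\frac{e^s-1}{L}+\sqrt{MLe^{-m}}. \tag{4}$$

*Proof.* **Encoding:** The public codebook is a unit-intensity Poisson process on $\mathbb R^m\times(0,\infty)$. We call the two components of a point its *center* and its *time*. Each point receives an independent uniform label in $[M]\times[L]$. Let $f(u)$ be the earliest point whose center is within $\sqrt m$ of $u$.

We first analyze the experiment in which $(\mathbf A',J)$ is drawn from its innocent law and $(W',K')$ is the label of $f(X)$. We reverse this experiment at the end to obtain the encoder.

**Decodability:** Bob finds the earliest point that has key label $K'$ and center within $\sqrt{m+2s}$ of $Y$. He outputs its message label.

Fix values of $X,Y$ with $\|X-Y\|^2\le v$. Let $\mathcal B$ be the ball of radius $\sqrt m$ about $X$, and $\mathcal B'$ the ball of radius $\sqrt{m+2s}$ about $Y$. The center $U$ of $f(X)$ is uniform on $\mathcal B$, and
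$$\|U-Y\|^2\le m+v+2\langle U-X,X-Y\rangle .$$
The inner product has second moment at most $v$, and it must exceed $s/2$ if $U\notin\mathcal B'$. Hence
$$\alpha:=\mathbb P(U\notin\mathcal B')=\frac{|\mathcal B\setminus\mathcal B'|}{|\mathcal B|}\le\frac{4v}{s^2}.$$

If $U\in\mathcal B'$, an error requires an earlier point with center in $\mathcal B'\setminus\mathcal B$ and key label $K'$. The time of $f(X)$ has mean $1/|\mathcal B|$, and $|\mathcal B'|/|\mathcal B|=(1+2s/m)^{m/2}\le e^s$. So the expected number of such points is
$$\frac{|\mathcal B'\setminus\mathcal B|}{L|\mathcal B|}\le\frac{e^s-1+\alpha}{L}.$$
The error probability, averaged over codebooks, is thus at most the sum of the first four terms of (4).

**Covertness:** Fix the unlabeled points. By (2), each is selected as $f(X)$ with probability at most $e^{-m}$. Over the random labels, each probability $\mathbb P((W',K')=(w,k))$ therefore has mean $1/(ML)$ and variance at most $e^{-m}/(ML)$. The expected distance of $(W',K')$ from uniform is then at most $\sqrt{MLe^{-m}}$.

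Fix a codebook for which the sum of this distance and the error probability is at most its mean. Couple $(W',K')$ maximally with a uniform pair $(W,K)$, independently of the service times. Given $(W,K)$, Alice draws $\mathbf A$ from its conditional law under this coupling. Then $\mathbf A\sim P_\rho$ exactly, and using $(W,K)$ in place of $(W',K')$ adds at most the distance to the error probability. ∎

By (1), these codes satisfy the constraint on $\mathbb Ey_n$.

### B. A Converse Bound

Now both servers are exponential and $\lambda<\mu_1<\mu_2\le\infty$. We first show that Bob's channel is a degraded version of Willie's.

A *gate* is a first-in first-out buffer with its own Poisson clock of rate $\mu_1$. At each tick it releases one packet, if it holds any. A packet that finds the gate empty passes through at once with probability $p$, and is stored otherwise. A packet that finds it non-empty is stored.

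**Lemma 2.** *For every fixed $\mathbf A$, feeding Willie's departures into a gate produces an output with the law of Bob's departures.*

*Proof.* If $\mu_2=\infty$, the gate is Bob's queue. Otherwise, let $j$ and $k$ be the numbers of packets in Willie's queue and in the gate. Packets leave the combined system at rate $\mu_1$ if $k\ge1$, and at rate $p\mu_2=\mu_1$ if $k=0<j$. Internal transfers preserve $j+k$. So $j+k$ rises at arrivals and falls at rate $\mu_1$ whenever it is positive, as Bob's queue length does. ∎

Fix an $(n,M,L,\epsilon,\delta)$ code, and put $\eta=\epsilon+\delta+2/n$ and $t=2n/\lambda$. For the rest of this subsection we work in the following experiment.

Let $Z$ be a Poisson process of rate $\lambda$ on $[0,t]$, conditioned on its number of points $\nu$ lying in $[n,3n]$. By Chebyshev's inequality, this conditioning excludes probability at most $2/n$. Let $\mathbf E$ be the gaps of the first $n$ points. Draw $(W,K)$ from the code's conditional law given $\mathbf E$. Feed $Z$ into an independent gate, and let $\mathbf D$ be the gaps of its first $n$ outputs. These depend on $Z$ only through its first $n$ points.

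By Lemma 2, the law of $(W,K,\mathbf D)$ is within $\delta+2/n$ of its law under the code. So $W$ is within $\eta$ of uniform. Also, with probability at least $1-\eta$, $W$ belongs to the list of at most $L$ messages obtained by decoding $\mathbf D$ with every key. This is our only use of the key.

**Lemma 3.** *Partition $[0,t]$ into cells, each an interval of length at most $1/\mu_1$. Let $G$ be the vector of counts of $Z$ in the cells. For every function $V$ of $W$,*
$$H(V|\mathbf D)\ge\theta H(V|G).$$

*Proof.* Give each cell its own sequence of coins, used in order by the packets that find the gate empty during that cell. Let $\omega$ denote the clock and all the coins. It is independent of $(W,Z)$.

Call a cell *opaque* if it contains no tick and its first coin says "store". This has probability at least $(1-p)e^{-1}=\theta$. No packet leaves during an opaque cell, and the content of the gate grows by that cell's count. Let $\mathcal T$ be the set of the other cells, and $Z_j$ the configuration in cell $j$. Then $\mathbf D$ is a function of $(\omega,G,Z_{\mathcal T})$.

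The $Z_j$ are independent given $G$. So, for each fixed $\mathcal T$, the chain rule gives
$$I(V;Z_{\mathcal T}|G)\le\sum_{j\in\mathcal T}I(V;Z_j|G,Z_1,\dots,Z_{j-1}).$$
Each cell belongs to $\mathcal T$ with probability at most $1-\theta$. The right side therefore has mean at most $(1-\theta)I(V;Z|G)\le(1-\theta)H(V|G)$. Hence $H(V|\mathbf D)\ge H(V|\omega,G,Z_{\mathcal T})\ge\theta H(V|G)$. ∎

Let $N=\lceil\mu_1t\rceil$. Let $G_1$ be the counts in $N$ equal cells, and $G_2$ the counts in the $N+1$ cells cut out by their midpoints. The next lemma limits how much can be read from both.

**Lemma 4.** *Let $\mathcal L_1(G_1)$ and $\mathcal L_2(G_2)$ be lists of at most $B$ messages each. For $s>0$ and $r=3n\exp\big(4(N^2s)^{1/3}\big)$,*
$$\mathbb P(W\in\mathcal L_1\cap\mathcal L_2)\le\eta+Be^{-s}+B\sqrt{r/M}.$$

*Proof.* Let $\mathsf T:L^2(G_1)\to L^2(G_2)$ be conditional expectation. We first count its singular values above $e^{-s}$.

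Given $\nu$, the points are i.i.d. uniform. So $\mathsf T^*\mathsf T$ preserves $\nu$ and moves each point independently by one step of a walk on $[N]$. This walk goes to each existing neighbor with probability $1/4$ and otherwise stays. Its eigenvectors are $i\mapsto\cos(\pi j(i-\frac12)/N)$, with eigenvalues $\cos^2(\pi j/2N)$, for $0\le j<N$.

Functions of $G_1$ are symmetric functions of the points' cell indices. The singular values of $\mathsf T$ are therefore indexed by non-negative integers $(m_0,\dots,m_{N-1})$ with sum in $[n,3n]$, and they equal
$$\prod_j\cos^{m_j}\frac{\pi j}{2N}\le\exp\Big(-\frac1{N^2}\sum_jm_jj^2\Big).$$
Here we used $\cos u\le e^{-u^2/2}$ on $[0,\pi/2]$. A singular value above $e^{-s}$ thus requires $\sum_jm_jj^2\le N^2s$. For any $\beta>0$, the number of such sequences $(m_j)_{j\ge1}$ is at most
$$e^{\beta N^2s}\prod_{j\ge1}\big(1-e^{-\beta j^2}\big)^{-1}\le\exp\Big(\beta N^2s+\frac{\sqrt\pi\,\zeta(3/2)}{2\sqrt\beta}\Big),$$
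by comparing the logarithm of the product with an integral. Take $\beta=(N^2s)^{-2/3}$, and note that $\sqrt\pi\,\zeta(3/2)/2<3$. There are at most $3n$ choices of $m_0$. So at most $r$ singular values exceed $e^{-s}$.

Collect the corresponding orthonormal singular functions into vectors $\boldsymbol\phi(G_1)$ and $\boldsymbol\psi(G_2)$. Put $f_w=\mathbf 1\{w\in\mathcal L_1\}$ and $g_w=\mathbf 1\{w\in\mathcal L_2\}$. Let $\alpha_w$ and $\beta_w$ be the Euclidean norms of $\mathbb Ef_w\boldsymbol\phi$ and $\mathbb Eg_w\boldsymbol\psi$. The singular value decomposition gives
$$\mathbb Ef_wg_w\le\alpha_w\beta_w+e^{-s}\sqrt{\mathbb Ef_w\,\mathbb Eg_w}.$$
Since $\sum_wf_w\le B$, we have $\sum_w\mathbb Ef_w\le B$ and $\sum_w\alpha_w\le B\,\mathbb E\|\boldsymbol\phi\|\le B\sqrt r$. The same bounds hold for $g_w$ and $\beta_w$. As $W$ is within $\eta$ of uniform,
$$\mathbb P(W\in\mathcal L_1\cap\mathcal L_2)\le\eta+\sum_w\min\Big\{\frac1M,\mathbb Ef_wg_w\Big\}\le\eta+Be^{-s}+\sum_w\sqrt{\frac{\alpha_w\beta_w}{M}}.$$
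The Cauchy–Schwarz inequality finishes the proof. ∎

**Proposition 2.** *If $\eta\le\theta/10$, then, with $s=(12/\theta)\log2L$,*
$$\log M\le2s+\log3n+4(N^2s)^{1/3}. \tag{5}$$

*Proof.* Let $G$ be $G_1$ or $G_2$, and let $\Pi=P_{W|G}(W|G)$ be the posterior probability of the true message. For an integer $B\ge2$, choose a function $\chi:[M]\to[B]$ uniformly at random. Given $W$ and $G$, the posterior probability of the value $\chi(W)$ has mean $\Pi+(1-\Pi)/B$ over $\chi$. Jensen's inequality and Lemma 3, applied for each fixed $\chi$, give
$$\theta\,\mathbb E\Big[-\log\Big(\Pi+\frac{1-\Pi}B\Big)\Big]\le\mathbb E_\chi H(\chi(W)|\mathbf D). \tag{6}$$
By Fano's inequality for lists, the right side is at most $\log2L+\eta\log B$.

Take $k=\lceil10/\theta\rceil+1$ and $B=(2L)^k$. The quantity in brackets is non-negative, and it is at least $\log(B/2)\ge(k-1)\log2L$ when $\Pi<1/B$. Hence
$$\mathbb P(\Pi<1/B)\le\frac{1+\eta k}{\theta(k-1)}\le0.21 .$$
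The two lists $\{w:P_{W|G_i}(w|G_i)\ge1/B\}$ have size at most $B$, and both contain $W$ with probability at least $0.58$. Also $\eta\le0.04$ and $\log4B\le(k+2)\log2L\le s$. Lemma 4 now gives $B\sqrt{r/M}\ge1/4$. So $M\le16B^2r\le e^{2s}r$, which is (5). ∎

### C. Proof of Theorem 1

**The cubic upper bound:** Apply Proposition 1 with $\rho=\rho_2$, so that $\delta_n=0$. Fix $\ell$ with $\ell^2\ge12\Gamma$, and take
$$m=\lfloor n/4\ell\rfloor,\qquad v=s=\frac{2\Gamma m}{\ell^2},\qquad L=\lceil e^{3\Gamma m/\ell^2}\rceil,\qquad M=\lceil e^{m/2}\rceil .$$
The sequence $(\Delta_j)$ is stationary and ergodic, so (3) gives $\mathbb P(\|\Delta\|^2>v)\to0$. The other terms of (4) vanish as well. Thus the pair $\big(\lambda/(8\ell),\,3\lambda\Gamma/(4\ell^3)\big)$ is achievable.

For $0<R\le R_0:=\lambda/(8\lceil\sqrt{12\Gamma}\rceil)$, choose $\ell=\lfloor\lambda/(8R)\rfloor\ge\lambda/(16R)$. This gives
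$$R_K^*(R)\le3072\,\Gamma R^3/\lambda^2. \tag{7}$$
For $R>R_0$, a cubic bound follows from the linear bound, which we prove next.

**The linear upper bound:** We run the scheme of [1] on the first $k=\lfloor nR/C\rfloor$ packets, where $R>0$. Let $\mathbf A\sim P_{\rho_2}$ and $U=(A_1,\dots,A_k)$. The codebook consists of $ML$ independent copies of $U$. Alice completes her codeword by drawing the remaining arrivals from their conditional law.

Write $\imath$ for information density. We use two standard facts about random codebooks. The mean error probability vanishes if, for some $\xi>0$, $\mathbb P(\imath(U;D^k)\le\log M+\xi k)\to0$ [27]. The mean of $d(P_{\mathbf E},Q^n)$ vanishes if $\mathbb P(\imath(U;\mathbf E)\ge\log ML-\xi k)\to0$ [28].

We have $P_{\rho_2}\le\frac{1-\rho_2}{1-\rho_1}P_{\rho_1}$. By Burke's theorem, the density of $D^k$ is then at most a constant times $\lambda^ke^{-\lambda y_k}$. So
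$$\imath(U;D^k)\ge k\log\frac{\mu_1}\lambda-\mu_1\sum_{i\le k}S_i+\lambda y_k-O(1)=k\log\frac{\mu_1}\lambda+o_P(k).$$
Similarly, $\imath(U;E^k)=k\log(\mu_2/\lambda)+o_P(k)$.

To handle Willie's remaining departures, let $q$ be the density of $Q^{n-k}$. Let $q_j$ be the density of the first $n-k$ departure gaps of his queue under Poisson traffic, started with $j$ packets. Burke's theorem gives $q=\sum_j(1-\rho_2)\rho_2^jq_j$. Let $J'$ be the backlog left by his $k$th departure, with the arrival stream continued indefinitely. It is tight, since the queue is stable.

Given $(U,E^k,J')$, the remaining gaps have density $q_{J'}$. Evaluated at those gaps, the ratio $P(\cdot|U,E^k)/q_{J'}$ has mean at most one, and $q_{J'}/q\le\rho_2^{-J'}/(1-\rho_2)$. Hence $\imath(U;\mathbf E)\le\imath(U;E^k)+O_P(1)$.

We may therefore take $\log M\sim k(\log(\mu_1/\lambda)-2\xi)$ and $\log L\sim k(\log(\mu_2/\mu_1)+4\xi)$. By (1), one codebook makes the error probability, the variational distance and $\mathbb E|y_n/n-1/\lambda|$ all vanish. Letting $\xi\to0$ proves the linear bound.

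**The cubic lower bound:** Consider codes achieving $(R,R_K)$, and put $V=(W,K)$. As in [2], the constraint on $\mathbb Ey_n$ gives
$$I(\mathbf A;\mathbf D)=h(\mathbf D)-n\log(e/\mu_1)\le nC/\lambda+o(n).$$
Fano's inequality gives $I(V;\mathbf D)\ge(1-\epsilon_n)\log M_n-\log2$. Therefore
$$\log M_n\le\frac{nC}\lambda+o(n),\qquad I(\mathbf A;\mathbf D|V)\le\frac n\lambda(C-R)+o(n). \tag{8}$$
In particular, $R\le C<\mu_1$.

Put $a=12R_K/\theta$. Multiplying (5) by $\lambda/n$ and passing to the limit gives $R\le2a+4(4\mu_1^2a)^{1/3}$. If $a\le2\mu_1$, this implies $R\le6(4\mu_1^2a)^{1/3}$. If $a>2\mu_1$, the same inequality follows from $R<\mu_1$. Thus $R^3\le10368\,e\,\mu_1^2R_K/(1-p)$, and $10368\,e<30000$.

**The key rate at capacity:** Let $R=C$, so that $I(\mathbf A;\mathbf D|V)=o(n)$ by (8). Fix $k$, and pass $\mathbf A$ through $k$ fresh independent copies of Bob's queue. Let $\hat x_i\ge x_i$ be the earliest of the $k$ departure times of packet $i$. Then
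$$\log M_nL_n\ge I(V;\mathbf E)\ge I(\hat{\mathbf x};\mathbf E)-kI(\mathbf A;\mathbf D|V)=h(\mathbf E)-h(\mathbf E|\hat{\mathbf x})-o(n). \tag{9}$$

*Step 1: the entropy of $\mathbf E$.* The density $f$ of $\mathbf E$ is at most $\mu_2^n$. With probability at least $1-2\delta_n$, we have $f(\mathbf E)\le2\lambda^ne^{-\lambda z_n}$. Covertness also gives $z_n/n\to1/\lambda$ in probability. So $-\frac1n\log f(\mathbf E)$ is bounded below and is at least $\log(e/\lambda)-o_P(1)$. Hence
$$h(\mathbf E)\ge n\log(e/\lambda)-o(n). \tag{10}$$

*Step 2: $\hat x_i$ is usually close to $x_i$.* Let $n_i$ be the number of packets among the first $i$ that are in Bob's queue at time $x_i$, including packet $i$. If $n_i>j$, then $y_i-y_{i-j}=S_{i-j+1}+\dots+S_i$.

On the other hand, the coupling of Lemma 2 gives
$$y_i-y_{i-j}\ge(z_i-z_{i-j})-(y_{i-j}-z_{i-j}).$$
If $\mathbf E\sim Q^n$, the first bracket is a sum of $j$ exponentials of rate $\lambda$. The second is at most the delay in a gate with $p=0$, which is an $M/M/1$ queue started empty. It is therefore stochastically at most an exponential of rate $\mu_1-\lambda$.

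Compare $y_i-y_{i-j}$ with $ja'$ for a fixed $a'\in(1/\mu_1,1/\lambda)$. The law of large numbers then gives $\mathbb P(n_i>j)\le\kappa_j+\delta_n$, where $\kappa_j\to0$ does not depend on $i$ or $n$.

Fix $\xi>0$, and let $F_i=\mathbf 1\{\hat x_i-x_i>\xi\}$ and $c_j=\mathbb P(S_1+\dots+S_j\le\xi)>0$. By memorylessness,
$$\mathbb P(y_i-x_i\le\xi\mid\mathbf A)\ge c_j\,\mathbb P(n_i\le j\mid\mathbf A).$$
By Markov's inequality, the last probability is at least $1/2$ except with probability $2(\kappa_j+\delta_n)$. Consequently,
$$\beta:=\frac1n\sum_i\mathbb EF_i\le2(\kappa_j+\delta_n)+(1-c_j/2)^k .$$
So $\limsup_n\beta\to0$ as $k\to\infty$.

*Step 3: the conditional entropy.* Put $\zeta_i=z_i-\max(z_{i-1},\hat x_i-\xi)$ if $F_i=0$, and $\zeta_i=E_i$ otherwise. Then $\zeta_i\ge0$, and $\zeta_i\le T_i+\xi$ when $F_i=0$. Given $\hat{\mathbf x}$ and the flags $F_i$, each $\zeta_i$ is a shift of $E_i$ by a function of $E^{i-1}$. Exponential laws maximize entropy for a given mean, so
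$$h(\mathbf E|\hat{\mathbf x})\le nh_2(\beta)+n\log(e\bar\zeta),\qquad\bar\zeta=\frac1n\sum_i\mathbb E\zeta_i .$$

For $b>0$ we have $F_iE_i\le bF_i+E_i-\min(E_i,b)$. Lemma 2 gives $\mathbb Ez_n\le\mathbb Ey_n\le n/\lambda+o(n)$. Covertness gives $\mathbb E\min(E_i,b)\ge(1-e^{-\lambda b})/\lambda-b\delta_n$. Therefore
$$\bar\zeta\le\frac1{\mu_2}+\xi+b\beta+\frac{e^{-\lambda b}}\lambda+o(1).$$

Insert these bounds and (10) into (9). Let $n\to\infty$, then $k\to\infty$, and finally $b\to\infty$ and $\xi\to0$. Using (8), we obtain $C+R_K\ge\lambda\log(\mu_2/\lambda)$, that is, $R_K\ge\lambda\log(\mu_2/\mu_1)$. The linear upper bound gives equality, and Theorem 1 follows. ∎

### D. Proof of Theorem 2

**Achievability:** Fix $\epsilon\in(0,1)$, and write $L=L_n$ and $u=\log2L=o(n)$. In Proposition 1 take $\rho=\rho_2$ and
$$s=\log(1+\epsilon L/4),\qquad v=\min\{s,\epsilon s^2/32\}.$$
The third and fourth terms of (4) are each at most $\epsilon/4$. By concavity, $s\ge(\epsilon/4)\log(1+L)\ge\epsilon u/8$. Since $u\ge\log2$, it follows that $v\ge c'u$ for some $c'=c'(\epsilon)>0$.

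Let $m=\lfloor c''(n^2u)^{1/3}\rfloor$ and $\ell=\lfloor n/4m\rfloor$. Then $u=o(m)$ and $m=o(n)$, so $\ell\ge n/(8m)$ for large $n$. By (3) and Markov's inequality,
$$\mathbb P(\|\Delta\|^2>v)\le\frac{64\,\Gamma m^3}{n^2c'u}\le\frac\epsilon4,$$
provided the constant $c''$ is small enough. For every $M\le e^{m/2}$, the remaining terms of (4) vanish.

This proves the lower bound in (a), with $\delta=0$. With $L=1$, it covers any sequence $\log M_n=o(n^{2/3})$ at every fixed $\epsilon$. Letting $\epsilon$ decrease slowly proves sufficiency in (b).

**Converse:** In (a), we have $\eta\le\theta/10$ for large $n$, so (5) applies. Since $N=\Theta(n)$ and $s=o(n)$, its last term dominates. This gives the upper bound.

In (b), we have $L=1$ and $\eta\to0$. Use (6) with $B=2$. Its left side is at least $\theta\,\mathbb E(1-\Pi)/2$, and its right side is at most $h_2(\eta)$. Hence $\mathbb E\Pi\to1$. The maximum a posteriori estimates of $W$ from $G_1$ and from $G_2$ are therefore both correct with probability tending to one.

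Lemma 4 with $B=1$ now gives $1-o(1)\le e^{-s}+\sqrt{r/M_n}$ for every fixed $s>0$. Thus $\limsup N^{-2/3}\log M_n\le4s^{1/3}$. Letting $s\to0$ proves necessity. ∎

### E. Proof of Theorem 3

Proposition 1 holds for every $\rho$ and every service law allowed in Theorem 3. Its codes have input law exactly $P_\rho$, so Willie's observation has its innocent law whatever his channel is. The derivation of (7) and the achievability argument of Section IV-D use only Proposition 1, (3) and ergodicity. They give parts (a) and (b), respectively. ∎

## V. Conclusions

For exponential queues with a faster warden, we determined the least key rate to within constant factors at every covert rate, and exactly at capacity. It grows as the cube of the covert rate. The same relation governs sublinear keys and gives a keyless threshold of order $n^{2/3}$. The achievable scheme extends to service laws with a finite fourth moment and to arbitrary wardens, while the converse relies on exponential servers. The sharp constant in the cubic law, the exact curve at intermediate rates, and converses for other service laws remain open.
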